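\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\qedwhite}{\hfill\ensuremath{\Box}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Ent}{\mathsf{Ent}}
\newcommand{\err}{\mathsf{e}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eqDef}{\triangleq}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Tight $L_q$ Bounds on Few-Round Distributed Estimation of Gaussian Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fisher information gives $L_q$ lower bounds for distributed estimation that hold however much the clients interact. Such bounds cannot say how many rounds of interaction are needed. We determine the trade-off between rounds and risk for diagonal Gaussian covariance estimation, the model whose rate Chen and \"Ozg\"ur left open.

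Let each of $n$ clients hold one sample from $\cN(0,\mathsf{diag}(\theta))$ with $\theta\in[0,1]^d$ and write at most $b\le d$ bits. Put $N=nb/d$ and $T=\min\{b,\log_2(2d/b)\}$, and suppose $N\ge1$. For $1\le q<\infty$, the minimax per-coordinate $L_q$ error with $r$ rounds is of order
$$ (NT)^{-1/2}+N^{-(1-2^{-r})}, $$
with constants depending only on $q$. Hence $\log_2\log T\pm O(1)$ rounds are necessary and sufficient to match blackboard protocols, up to a constant factor, at every sample size. The lower bound lets clients speak in every round and rests on a new data-processing inequality for $r$-round protocols. The same inequality shows that in a product location model with finite Fisher information, for each fixed $r$ and suitable $n$ and $b$, round $r+1$ reduces the error by a power of $d$.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
Suppose that $n$ clients hold independent samples from $P_\theta$, with $\theta\in\Theta\subset\mathbb{R}^d$, and that each may describe its sample with $b$ bits. How well $\theta$ can then be estimated depends on how much Fisher information survives the compression. \citet{bho} bounded this information in terms of the tails of the score and deduced lower bounds for the squared $L_2$ risk. \citet{co} extended these bounds to $L_q$ loss through a generalized van Trees inequality. Related bounds follow from strong data-processing inequalities \citep{gmn,bgmnw} and from Assouad's method \citep{acst23}.

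These bounds apply to interactive protocols, yet for the standard mean and distribution estimation problems they are typically matched without interaction. Known advantages of interaction come from other settings. \citet{acst22} separate one round from many for sparse and block-sparse means, and \citet{df} do so for learning large-margin classifiers. \citet{jmr} separate $r$ rounds from $r+1$ under local privacy by means of pointer chasing, and \citet{liu} proves a gain in two-party nonparametric estimation.

However, one model treated by \citet{bho} and \citet{co} was left without a matching scheme. This is the model $\cN(0,\mathsf{diag}(\theta))$, whose score is sub-exponential but not sub-Gaussian. For variances of constant order, their lower bound on the per-coordinate error is
\begin{equation}\label{eq:old}
\max\big\{\sqrt{d/(nb^2)},\ 1/\sqrt{n}\big\},
\end{equation}
and both papers leave its tightness open (\citealp[Corollary~6]{bho}; \citealp[Corollary~3.2 and Section~3.3]{co}). We know of no stronger published bound for this model.

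We show that the answer depends on the number of rounds, although the model is a product of one-parameter families and $\Theta$ is a cube. Here is the heuristic reason. Naming a coordinate with $X_i^2>t$ costs about $t$ bits and conveys Fisher information of order $t^2$, so rare events are the most informative per bit. But a threshold at level $t$ is usable only if the variances are known to within $1/t$. Otherwise the underestimated coordinates fill the messages. With $N$ bits per coordinate, one round therefore improves an error $\delta$ only to $\sqrt{\delta/N}$. Our contributions are as follows:
\begin{itemize}
\item We prove a data-processing inequality for $r$-round protocols (Theorem~\ref{thm:rounds}). It charges each round for the information the protocol would reveal under a \emph{different} distribution, one that the earlier rounds have not yet ruled out. Clients may reuse their samples in all rounds.

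\item We determine the $r$-round minimax $L_q$ risk for Gaussian variances on $[\sigma_{\min}^2,\sigma_{\max}^2]^d$, for all $n,d,b,r$, up to constants depending only on $q$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}). For example, if $\sigma_{\max}^2\ge2\sigma_{\min}^2$ and $\log_2d\le b\le\sqrt d$, then at the worst sample size $r$ rounds lose a factor of order $(\log d)^{2^{-r}}$ against the blackboard.

\item For the location model with Gamma noise of shape $3$, with $\log_2(d+1)\le b\le d\le nb$ and fixed $r$, we determine the $r$-round risk up to logarithmic factors (Theorem~\ref{thm:gamma}). There the ratio between the errors with $r$ and $r+1$ rounds can be $d^{1/(3r)+o(1)}$.
\end{itemize}

Several ingredients are borrowed. The reduction to one coordinate follows \citet{gmn}. The closest predecessor of Theorem~\ref{thm:rounds} is the distributed data-processing inequality of \citet{bgmnw}, which does not depend on the number of rounds. Our schemes localize and then refine, as in \citet{cko}, and they report the index of an extreme observation, as \citet{hs} do for correlations. A similar square-root recursion governs batched bandits \citep{prcs}.

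\paragraph*{Organization.} Section~\ref{sec:prelim} proves the inequality for a single message. Section~\ref{sec:main} extends it to $r$ rounds and gives the matching bounds for Gaussian variances. Section~\ref{sec:gamma} treats the location model, and Section~\ref{sec:conclusion} concludes. The remaining proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
We identify distributions with their densities and write $P[g]$ for the mean of $g$ under $P$. For $g\ge0$, let $\Ent_Q(g)\eqDef Q[g\log g]-Q[g]\log Q[g]$. Logarithms are natural unless marked, and $0/0=0$. The letters $c,C$ denote positive universal constants that may change from line to line; subscripts show any other dependence.

We use the Donsker--Varadhan inequality $R[w]\le\KL(R\|Q)+\log Q[e^w]$ and two standard consequences (cf.\ \citealp{bg}). If $Q[w]=0$, then
\begin{align}
Q[e^{w^2/a}]\le2\ &\Longrightarrow\ R[w]^2\le Ca\,\KL(R\|Q),\label{eq:subg}\\
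Q[e^{|w|/5}]\le2\ &\Longrightarrow\ \min\{R[w]^2,|R[w]|\}\le C\,\KL(R\|Q).\label{eq:sube}
\end{align}
Indeed, $\log Q[e^{xw}]$ is at most $Cax^2$ for all $x$ in the first case, and at most $Cx^2$ for $|x|\le c$ in the second \citep[Propositions~2.5.2 and~2.7.1]{ver}. One then optimizes over $x$.

A strong data-processing inequality usually measures information under one of the two distributions being compared. We measure it under a third.

\begin{definition}
A triple of densities $(P,P',Q)$ is \emph{$\kappa$-admissible} if $P+P'\le6Q$ and
$$ Q[e^{\phi/\kappa}]\le2,\qquad\text{where }\phi\eqDef\frac{(P'-P)^2}{(P'+P)\,Q}. $$
\end{definition}

\begin{lemma}[Three-point inequality]\label{lem:three}
If $(P,P',Q)$ is $\kappa$-admissible, then every bounded $g\ge0$ satisfies
$$ \frac{(P'[g]-P[g])^2}{P'[g]+P[g]}\le C\kappa\,\Ent_Q(g). $$
\end{lemma}

\paragraph*{Proof}
Both sides vanish if $Q[g]=0$. Otherwise, by homogeneity, assume $Q[g]=1$. Then $R\eqDef gQ$ is a density and $k\eqDef\Ent_Q(g)=\KL(R\|Q)$.

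Suppose first that $P[g]+P'[g]\ge1$. The function $w=(P'-P)/Q$ has $Q[w]=0$ and $w^2\le6\phi$. By \eqref{eq:subg}, $(P'[g]-P[g])^2=R[w]^2\le C\kappa k$.

Suppose next that $P[g]+P'[g]<1$. The function $(P+P')/Q$ takes values in $[0,6]$. Its mean is $2$ under $Q$ and less than $1$ under $R$, so Pinsker's inequality gives $k\ge1/18$. By Cauchy--Schwarz and then Donsker--Varadhan,
$$ \frac{(P'[g]-P[g])^2}{P'[g]+P[g]}\le R[\phi]\le\kappa(k+\log2)\le14\kappa k. $$
\qedwhite

Take $g=W(y|\cdot)$ for a channel $W$ and sum over $y$. The lemma then says that a message can separate $P$ from $P'$ only if it is informative about a sample from $Q$.

\section{Distributed Estimation with Limited Interaction}\label{sec:main}

\subsection{Problem Setup}
Client $u\in[n]$ holds $X_u\sim P_\theta$ and private randomness, independently of the other clients. Everyone also sees shared randomness $U$.

\paragraph*{$r$-round protocols} In round $j=1,\dots,r$, the clients simultaneously write binary strings $Y_{u,j}$, which may be empty. Let $Y^j$ consist of $U$ and all strings from the first $j$ rounds. The length of $Y_{u,j}$ is determined by $Y^{j-1}$. Its content may also depend on $X_u$ and on the private randomness of client $u$. The transcript is $Y\eqDef Y^r$.

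\paragraph*{$b$-bit communication constraint} On every transcript, each client writes at most $b$ bits in total.

\medskip
The minimax risk and the per-coordinate error are
$$ \mathsf{R}_r(L_q,\Theta)\eqDef\inf\ \sup_{\theta\in\Theta}\E_\theta\|\hat\theta(Y)-\theta\|_q^q,\qquad \err_r\eqDef\big(\mathsf{R}_r(L_q,\Theta)/d\big)^{1/q}, $$
where the infimum is over $r$-round $b$-bit protocols and estimators. The case $r=1$ gives non-interactive protocols with shared randomness. With $r$ unrestricted we obtain blackboard protocols \citep{kn}, whose error is $\err_\infty\eqDef\inf_r\err_r$.

\subsection{A Data-Processing Inequality for $r$ Rounds}
Fix a protocol. Let $\omega(P,Q)$ be one minus the total variation distance between the laws of $Y$ under i.i.d.\ samples from $P$ and from $Q$. Define the information cost
$$ K(Q)\eqDef\sum_{u=1}^nI(X_u;Y),\qquad X_1,\dots,X_n\text{ i.i.d.\ from }Q. $$

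\begin{theorem}[$r$-round data-processing inequality]\label{thm:rounds}
Let $P,Q_0,\dots,Q_r$ be densities such that $(P,Q_l,Q_j)$ is $\kappa_{j,l}$-admissible whenever $0\le j<l\le r$. Then every $r$-round protocol with messages of bounded length satisfies
$$ \omega(P,Q_r)\ge\frac12-C\sum_{0\le j<l\le r}\kappa_{j,l}\,K(Q_j). $$
\end{theorem}

\paragraph*{Sketch of the proof}
Suppose that the first $j$ rounds have not ruled out $Q_j$ when the truth is $P$. Then the channels used in round $j+1$ are also used, with comparable probability, when the truth is $Q_j$. Their information cost under $Q_j$ is thus $O(K(Q_j))$. By Lemma~\ref{lem:three}, they do little to separate $P$ from any $Q_l$ with $l>j$. Appendix~\ref{app:rounds} gives the full proof. \qedwhite

\medskip
For product models this has the following consequence.

\begin{proposition}\label{prop:product}
Let the coordinates of a sample be independent, the $i$th having density $P_{\theta_i}$. Let $\Theta=J^d$ for a closed interval $J$ of length $\Delta$. Suppose that $(P_x,P_{x-s},P_{x-\delta})$ is $\kappa(s,\delta)$-admissible whenever $x,x-\delta\in J$ and $0<s\le\delta/2$. If positive numbers $\delta_0,\dots,\delta_r$ satisfy
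$$ \delta_0\le\frac\Delta3,\qquad\delta_{j+1}\le\frac{\delta_j}2,\qquad\frac{nb}{d}\sum_{j<l}\kappa(\delta_l,\delta_j)\le c $$
for a small enough universal $c$, then $\err_r\ge\delta_r/24$ for every $q\ge1$.
\end{proposition}

\subsection{Global Minimax Lower Bounds}
For the rest of this section let $X_u\sim\cN(0,\mathsf{diag}(\theta))$ and $\Theta=[\sigma_{\min}^2,\sigma_{\max}^2]^d$, where $0\le\sigma_{\min}<\sigma_{\max}$. Put
$$ \bar b\eqDef\min\{b,d\},\quad N\eqDef\frac{n\bar b}{d},\quad T\eqDef\min\Big\{\bar b,\log_2\frac{2d}{\bar b}\Big\},\quad\Delta\eqDef1-\frac{\sigma_{\min}^2}{\sigma_{\max}^2}, $$
and
\begin{equation}\label{eq:rate}
\rho_r\eqDef\min\Big\{\Delta,\ \frac1{\sqrt{NT}}+\frac{(N\Delta)^{2^{-r}}}{N}\Big\}.
\end{equation}

\begin{theorem}[$r$-round lower bound]\label{thm:lower}
For all integers $n,d,b,r\ge1$ and all $1\le q<\infty$,
$$ \mathsf{R}_r(L_q,\Theta)\ge d\,\big(c\,\sigma_{\max}^2\,\rho_r\big)^q. $$
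\end{theorem}

\paragraph*{Sketch of the proof}
When parametrized by the inverse variance, the model has $\kappa(s,\delta)=5s^2/\delta$. Proposition~\ref{prop:product} therefore allows $\delta_{j+1}\approx\sqrt{\delta_j/N}$, which gives the last term of \eqref{eq:rate}. The square root damps losses made in early rounds, so the constant does not deteriorate with $r$. The term $1/\sqrt{NT}$ holds for any number of rounds and refines the argument of \citet{bho}. See Appendix~\ref{app:lower}. \qedwhite

\subsection{Achievability}
\begin{theorem}[$r$-round upper bound]\label{thm:upper}
For all integers $n,d,b,r\ge1$ there is an $r$-round $b$-bit scheme such that, for every $1\le q<\infty$,
$$ \sup_{\theta\in\Theta}\E_\theta\|\hat\theta-\theta\|_q^q\le d\,\big(C_q\,\sigma_{\max}^2\,\rho_r\big)^q. $$
The scheme uses no shared randomness, and each client speaks at most once.
\end{theorem}

\paragraph*{Sketch of the proof}
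A client scans groups of about $2^t$ coordinates and reports the first one in each group that exceeds a threshold of order $t$. There may be too few bits for a union bound over coordinates, and one badly underestimated variance can block its whole group. We therefore estimate each exceedance probability from the waiting time for a fixed number of exceedances, and drop a coordinate if that number is not reached. The errors of the surviving coordinates then have an exponential moment, which controls blocking in the next round. Medians of independent copies make up for the dropped coordinates. See Appendix~\ref{app:upper}. \qedwhite

\medskip
The constants do not depend on $r$, so the two theorems also determine $\err_\infty$: set $2^{-r}=0$ in \eqref{eq:rate}.

\begin{corollary}[The value of each round]\label{cor:rounds}
Suppose $\sigma_{\max}^2\ge2\sigma_{\min}^2$. Up to constants depending only on $q$:
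\begin{itemize}
\item $\sup_n\err_r/\err_\infty\asymp T^{2^{-r}}$, and this order is attained for all $r$ at once when $T\le N\le T+1$.
\item $\err_1/\err_\infty\asymp\sqrt T$ whenever $N\ge T$, and $\err_2\asymp\err_\infty$ whenever $N\ge T^2$.
\end{itemize}
\end{corollary}

\paragraph*{Proof}
Here $\Delta\ge1/2$. By \eqref{eq:rate}, $\err_r/\err_\infty$ has order $1$ for $N\le1$, order $N^{2^{-r}}$ for $1\le N\le T$, and order $1+\sqrt T\,N^{2^{-r}-1/2}$ for $N\ge T$. Since $\bar b\le d$, some $n$ gives $N\in[T,T+1]$. \qedwhite

\medskip
Thus, as $T$ grows, $\log_2\log T\pm O(1)$ rounds are necessary and sufficient to stay within a large enough constant factor of $\err_\infty$ for all $n$. For $\log_2d\le b\le\sqrt d$, this number is $\log_2\log\log d\pm O(1)$.

\begin{remark}
Take $\Theta=[1,2]^d$, $b\le d$ and $N\ge1$. If $b\le\log_2d$, then $T\asymp b$ and \eqref{eq:old} has order $1/\sqrt{Nb}$. For $r\ge2$, that bound is tight exactly when $N\gtrsim b^{1/(1-2^{1-r})}$. For $r=1$, it is always too small by a factor of order $\sqrt b$. If $\log d\ll b\ll d$, it is not tight for any number of rounds.
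\end{remark}

\section{Polynomial Gaps in a Location Model}\label{sec:gamma}
For Gaussian variances, interaction gains at most a factor of order $\sqrt{\log(2d)}$. A score with a heavier tail allows much larger gains. Let
$$ X_{u,i}=\theta_i+\xi_{u,i},\qquad\theta\in\Theta=[0,1]^d, $$
where the $\xi_{u,i}$ are independent with density $f(x)=\frac12x^2e^{-x}\ind\{x>0\}$. This density is continuously differentiable and has Fisher information $1$, so the model meets the regularity assumption of \citet{co}.

\begin{theorem}[Gamma location model]\label{thm:gamma}
Suppose that $\log_2(d+1)\le b\le d$ and $N=nb/d\ge1$. Let
$$ \tilde\rho_r\eqDef N^{-r/2}+N^{-1/2}(b/d)^{1/3}. $$
Then, for every integer $r\ge1$ and all $1\le q<\infty$,
$$ c_r\,\tilde\rho_r\le\err_r\le C_{r,q}\,\tilde\rho_r\,\log^r(2nd). $$
\end{theorem}

The proof is in Appendix~\ref{app:gamma}. Fix $r$ and $q$, and take $b=\lceil\log_2(d+1)\rceil$ and $N\asymp(d/b)^{2/(3r)}$. The theorem then gives
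$$ \err_r/\err_{r+1}=d^{1/(3r)+o(1)}. $$
In this regime, any lower bound that is valid for all sequentially interactive protocols falls short of the $r$-round error by a power of $d$, because our scheme lets each client speak only once.

\section{Conclusion and Future Works}\label{sec:conclusion}
We determined how the $L_q$ risk of distributed Gaussian variance estimation depends on the number of rounds, and showed that the gain from each round can be polynomial in another regular product model. Both results come from measuring information under a third distribution. Theorem~\ref{thm:gamma} is tight only for fixed $r$ and up to logarithms, and we have not optimized the dependence on $q$. It remains to describe the trade-off for general product families, and to find its counterpart under local differential privacy.

\begin{thebibliography}{99}
\bibitem[Acharya et~al.(2022)]{acst22} J.~Acharya, C.~L. Canonne, Z.~Sun, and H.~Tyagi. The role of interactivity in structured estimation. In \emph{COLT}, 2022. arXiv:2203.06870.
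\bibitem[Acharya et~al.(2023)]{acst23} J.~Acharya, C.~L. Canonne, Z.~Sun, and H.~Tyagi. Unified lower bounds for interactive high-dimensional estimation under information constraints. In \emph{NeurIPS}, 2023. arXiv:2010.06562.
\bibitem[Barnes et~al.(2020)]{bho} L.~P. Barnes, Y.~Han, and A.~\"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. \emph{J. Mach. Learn. Res.}, 21, 2020. Numbering as in arXiv:1902.02890.
\bibitem[Bobkov and G\"otze(1999)]{bg} S.~G. Bobkov and F.~G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.}, 163, 1999.
\bibitem[Braverman et~al.(2016)]{bgmnw} M.~Braverman, A.~Garg, T.~Ma, H.~L. Nguyen, and D.~P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In \emph{STOC}, 2016.
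\bibitem[Chen et~al.(2021)]{cko} W.-N. Chen, P.~Kairouz, and A.~\"Ozg\"ur. Pointwise bounds for distribution estimation under communication constraints. In \emph{NeurIPS}, 2021. arXiv:2110.03189.
\bibitem[Chen and \"Ozg\"ur(2024)]{co} W.-N. Chen and A.~\"Ozg\"ur. $L_q$ lower bounds on distributed estimation via Fisher information. arXiv:2402.01895, 2024.
\bibitem[Dagan and Feldman(2020)]{df} Y.~Dagan and V.~Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. In \emph{STOC}, 2020. arXiv:1911.04014.
\bibitem[Devroye et~al.(2016)]{dllo} L.~Devroye, M.~Lerasle, G.~Lugosi, and R.~I. Oliveira. Sub-Gaussian mean estimators. \emph{Ann. Statist.}, 44, 2016.
\bibitem[Garg et~al.(2014)]{gmn} A.~Garg, T.~Ma, and H.~L. Nguyen. On communication cost of distributed statistical estimation and dimensionality. In \emph{NIPS}, 2014. arXiv:1405.1665.
\bibitem[Hadar and Shayevitz(2019)]{hs} U.~Hadar and O.~Shayevitz. Distributed estimation of Gaussian correlations. \emph{IEEE Trans. Inf. Theory}, 65, 2019.
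\bibitem[Haldane(1945)]{hal} J.~B.~S. Haldane. On a method of estimating frequencies. \emph{Biometrika}, 33, 1945.
\bibitem[Joseph et~al.(2020)]{jmr} M.~Joseph, J.~Mao, and A.~Roth. Exponential separations in local differential privacy. In \emph{SODA}, 2020.
\bibitem[Kushilevitz and Nisan(1997)]{kn} E.~Kushilevitz and N.~Nisan. \emph{Communication Complexity}. Cambridge University Press, 1997.
\bibitem[Liu(2021)]{liu} J.~Liu. A few interactions improve distributed nonparametric estimation, optimally. arXiv:2107.00211, 2021.
\bibitem[Perchet et~al.(2016)]{prcs} V.~Perchet, P.~Rigollet, S.~Chassang, and E.~Snowberg. Batched bandit problems. \emph{Ann. Statist.}, 44, 2016.
\bibitem[Vershynin(2018)]{ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Ziv and Zakai(1969)]{zz} J.~Ziv and M.~Zakai. Some lower bounds on signal parameter estimation. \emph{IEEE Trans. Inf. Theory}, 15, 1969.
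\end{thebibliography}

\appendix
\section{Missing Proofs}
We first record two standard properties of protocols.

\paragraph*{Factorization.} Fix $U$ and a partial transcript $y^j$. Let $g_u^j(x)$ be the probability, over its private randomness, that client $u$ with sample $x$ writes its strings in $y^j$ when shown the earlier rounds of $y^j$. This function depends only on $y^{j-1}$ and $y_{u,j}$, and
\begin{equation}\label{eq:factor}
\Pr(y^j\mid x_1,\dots,x_n)=\prod_ug_u^j(x_u),\qquad\sum_{y_{u,j}}g_u^j=g_u^{j-1},\qquad g_u^0=1.
\end{equation}
In particular, the samples remain independent given $Y$. So for any centered, square-integrable $w$,
\begin{equation}\label{eq:orth}
\E\Big(\sum_u\E[w(X_u)\mid Y]\Big)^2=\sum_u\E\big(\E[w(X_u)\mid Y]\big)^2.
\end{equation}

\paragraph*{The budget of one client.} Let $H_u$ consist of $U$ and the samples and private randomness of all clients other than $u$. It is independent of $X_u$, and given $H_u$ the transcript takes at most $2^b$ values. If the coordinates of $X_u$ are independent, it follows that
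\begin{equation}\label{eq:budget}
\sum_{i=1}^dI(X_{u,i};Y)\le I(X_u;Y)\le I(X_u;Y\mid H_u)\le b.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:rounds}}\label{app:rounds}
Both $\omega$ and $K$ are averages over $U$, so we fix $U$. We may also assume that each $g_u^j$ is bounded away from zero. To arrange this, let each client, with a small probability, write uniformly random bits throughout. There are finitely many transcripts, so $\omega$ and $K$ converge to their original values as this probability tends to zero.

All expectations below are under i.i.d.\ samples from $P$. Define
$$ z_u^{j,l}\eqDef\frac{Q_l[g_u^j]}{P[g_u^j]}-1. $$
By \eqref{eq:factor}, the likelihood ratio of $Y^j$ between $Q_l$ and $P$ is $\prod_u(1+z_u^{j,l})$. Given $Y^{j-1}$, the strings of round $j$ are independent, with probabilities $P[g_u^j]/P[g_u^{j-1}]$. Hence $\E[z_u^{j,l}\mid Y^{j-1}]=z_u^{j-1,l}$, and $z_u^{0,l}=0$.

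Let $\psi(z)=z^2$ for $|z|\le1$ and $\psi(z)=2|z|-1$ otherwise. This function is even and convex, and
\begin{gather}
\psi(x+y)\le\psi(x)+\psi'(x)y+2\psi(y),\qquad\psi(x-y)\le2\psi(x)+2\psi(y),\label{eq:huber}\\
\psi(z)\le4z^2/(2+z)\quad\text{for }z\ge-1.\label{eq:huber2}
\end{gather}
The first inequality follows by integrating $|\psi'(x+y)-\psi'(x)|\le2\psi'(|y|)$. The second follows from convexity and $\psi(2z)\le4\psi(z)$. The third is checked directly on $[-1,1]$ and on $[1,\infty)$.

\paragraph{Good events.}
Let $\cG_0$ be the sure event. For $l\ge1$ let
$$ \cG_l\eqDef\cG_{l-1}\cap\Big\{\psi\Big(\sum_uz_u^{l,l}\Big)+\sum_u\psi(z_u^{l,l})\le\frac1{16}\Big\}, $$
an event determined by $Y^l$. On $\cG_l$, the numbers $z_u=z_u^{l,l}$ satisfy $|z_u|\le1/4$, $|\sum_uz_u|\le1/4$ and $\sum_uz_u^2\le1/16$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/4$,
\begin{equation}\label{eq:ratio}
\prod_v(1+z_v)\ge e^{-5/16}\ge\frac12,\qquad\prod_{v\ne u}(1+z_v)\ge\frac45e^{-5/16}\ge\frac12\quad\text{for all }u.
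\end{equation}
This also holds for $l=0$.

\paragraph{Charging round $j$ to $Q_{j-1}$.}
For $1\le j\le l\le r$, put $E_{j,l}\eqDef\sum_u\E[\ind_{\cG_{j-1}}\psi(z_u^{j,l})]$. By \eqref{eq:huber2} and Lemma~\ref{lem:three},
$$ P[g_u^j]\,\psi(z_u^{j,l})\le4\,\frac{(Q_l[g_u^j]-P[g_u^j])^2}{Q_l[g_u^j]+P[g_u^j]}\le C\kappa_{j-1,l}\,\Ent_{Q_{j-1}}(g_u^j). $$
On $\cG_{j-1}$, \eqref{eq:ratio} gives $\prod_{v\ne u}P[g_v^{j-1}]\le2\prod_{v\ne u}Q_{j-1}[g_v^{j-1}]$. Therefore
\begin{align*}
\E[\ind_{\cG_{j-1}}\psi(z_u^{j,l})]
&=\sum_{y^{j-1}\in\cG_{j-1}}\ \sum_{y_{u,j}}\Big(\prod_{v\ne u}P[g_v^{j-1}]\Big)P[g_u^j]\,\psi(z_u^{j,l})\\
&\le C\kappa_{j-1,l}\sum_{y^{j-1}}\sum_{y_{u,j}}\Big(\prod_{v\ne u}Q_{j-1}[g_v^{j-1}]\Big)\Ent_{Q_{j-1}}(g_u^j).
\end{align*}
By \eqref{eq:factor}, the last double sum equals $I(X_u;Y^{j-1},Y_{u,j})$ under i.i.d.\ samples from $Q_{j-1}$. This is at most $I(X_u;Y)$ under the same law. Summing over $u$ gives
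\begin{equation}\label{eq:charge}
E_{j,l}\le C\kappa_{j-1,l}\,K(Q_{j-1}).
\end{equation}

\paragraph{Bounding the failure probability.}
Fix $l$. The variables $D_{j,u}\eqDef\ind_{\cG_{j-1}}(z_u^{j,l}-z_u^{j-1,l})$ with $j\le l$, listed in lexicographic order of $(j,u)$, are martingale differences. On $\cG_{l-1}$ their sum is $\sum_uz_u^{l,l}$. Conditional Jensen gives $\E[\ind_{\cG_{j-1}}\psi(z_u^{j-1,l})]\le\E[\ind_{\cG_{j-1}}\psi(z_u^{j,l})]$. With \eqref{eq:huber} we obtain
$$ \E\,\psi\Big(\sum_{j,u}D_{j,u}\Big)\le2\sum_{j,u}\E\,\psi(D_{j,u})\le8\sum_{j\le l}E_{j,l}. $$
By Markov's inequality, $\Pr(\cG_{l-1}\setminus\cG_l)\le144\sum_{j\le l}E_{j,l}$. Sum over $l$ and apply \eqref{eq:charge}. The theorem follows, because \eqref{eq:ratio} gives $\omega(P,Q_r)\ge\frac12\Pr(\cG_r)$. \qedwhite

\subsection{Proof of Proposition~\ref{prop:product}}
We start with a form of the bound of \citet{zz}. Let $\mu$ be uniform on $J^d$, and let $\mu_i$ be $\mu$ conditioned on $\theta_i$ lying in the middle third of $J$. Let $e_i$ be the $i$th basis vector. For $|s|\le\Delta/3$, the translate of $\mu_i$ by $se_i$ is at most $3\mu$. Write $\omega(\theta,\theta')$ for $\omega$ at two parameter values.

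\begin{lemma}\label{lem:shift}
If $|s|\le\Delta/3$ and $\frac1d\sum_i\E_{\mu_i}\omega(\theta,\theta+se_i)\ge1/4$, then every estimator has $\sup_\theta\E_\theta\|\hat\theta-\theta\|_q^q\ge d(|s|/24)^q$.
\end{lemma}

Indeed, $a_i(\theta)\eqDef\E_\theta|\hat\theta_i-\theta_i|$ satisfies $a_i(\theta)+a_i(\theta+se_i)\ge|s|\,\omega(\theta,\theta+se_i)$ by the triangle inequality. Integrating against $\mu_i$ gives $6\,\E_\mu a_i\ge|s|\,\E_{\mu_i}\omega(\theta,\theta+se_i)$. Averaging over $i$ and applying Jensen's inequality proves the lemma.

Now let $K_i(\theta)\eqDef\sum_uI(X_{u,i};Y)$ under $\theta$. By \eqref{eq:budget}, $\sum_iK_i(\theta)\le nb$ for every $\theta$. Fix $i$ and all parameters except $\theta_i$, and regard the other coordinates of each sample as private randomness. We obtain an $r$-round protocol for the samples $X_{1,i},\dots,X_{n,i}$. For $\theta$ in the support of $\mu_i$, Theorem~\ref{thm:rounds} with $P=P_{\theta_i}$ and $Q_j=P_{\theta_i-\delta_j}$ gives
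$$ \omega(\theta,\theta-\delta_re_i)\ge\frac12-C\sum_{j<l}\kappa(\delta_l,\delta_j)\,K_i(\theta-\delta_je_i). $$
For each $j$,
$$ \frac1d\sum_i\E_{\mu_i}K_i(\theta-\delta_je_i)\le\frac3d\,\E_\mu\sum_iK_i(\theta)\le\frac{3nb}d. $$
So Lemma~\ref{lem:shift} applies with $s=-\delta_r$ when $c$ is small. \qedwhite

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Rescale so that $\sigma_{\max}=1$. The interval $[1-\Delta,1]$ contains $1/\lambda$ for all $\lambda\in J\eqDef[1,1+\Delta]$, and inversion is $4$-Lipschitz on $[1/2,1]$. After clipping the estimator, it thus suffices to prove the bound for estimating $\lambda\in J^d$ when coordinate $i$ has law $P_{\lambda_i}\eqDef\cN(0,1/\lambda_i)$. We will use that
\begin{equation}\label{eq:mgf}
P_\lambda\big[e^{(1+x^2)/5}\big]\le e^{1/5}\sqrt{5/3}\le2\qquad\text{for scalar }\lambda\ge1.
\end{equation}
Put $\beta_j\eqDef(N\Delta)^{2^{-j}}/N$, so that $\beta_0=\Delta$ and $\beta_{j+1}^2=\beta_j/N$.

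\paragraph{The term that depends on $r$.}
Let $(P,P',Q)=(P_\lambda,P_{\lambda-s},P_{\lambda-\delta})$, with all three parameters in $J$ and $0<s\le\delta/2$. Then
$$ \frac{P+P'}{Q}\le3e^{-\delta x^2/4},\qquad\frac{|P'-P|}{P'+P}\le\frac12\Big|\log\frac{P'}P\Big|\le\frac s4(1+x^2). $$
Since $(1+x^2)e^{-\delta x^2/4}\le3/\delta$, we get $\phi\le(s^2/\delta)(1+x^2)$. By \eqref{eq:mgf}, we may take $\kappa(s,\delta)=5s^2/\delta$.

Suppose that $b\le d$ and $(N\Delta)^{2^{-r}}\ge8$. Let $\delta_j=a\,4^{-(r-j)}\beta_j$ for a small constant $a\le1/3$. Then $\delta_0\le\Delta/3$, and $\delta_{j+1}/\delta_j=4(N\Delta)^{-2^{-j-1}}\le1/2$ for $j<r$. Moreover,
$$ \sum_{j<l}\frac{\delta_l^2}{\delta_j}\le\frac43\sum_{j<r}\frac{\delta_{j+1}^2}{\delta_j}=\frac43\sum_{j<r}\frac{16a\,4^{-(r-j)}}{N}\le\frac{8a}N. $$
Proposition~\ref{prop:product} gives
\begin{equation}\label{eq:lb1}
\err_r\ge c\,\beta_r\qquad\text{if }b\le d\text{ and }(N\Delta)^{2^{-r}}\ge8.
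\end{equation}

\paragraph{The terms that hold for all $r$.}
The following lemma is proved in Appendix~\ref{app:means}.

\begin{lemma}\label{lem:means}
Let $X$ have independent centered Gaussian coordinates of variance at most $1$. Let $S_i$ be a centered function of $X_i$ with $|S_i|\le\min\{M,1+X_i^2\}$, where $M\ge1$. If $Z$ is the output of a channel with input $X$ and at most $2^b$ output values, then
$$ \sum_i\E\big(\E[S_i\mid Z]\big)^2\le C\,\bar b\min\{T,M\}. $$
\end{lemma}

Fix $\lambda\in J^d$ and $0<s\le\Delta/3$. Let
$$ w_i(x)\eqDef\frac{P_{\lambda_i+s}(x)}{P_{\lambda_i}(x)}-1=\sqrt{1+s/\lambda_i}\;e^{-sx^2/2}-1, $$
and let $z_{u,i}\eqDef\E_\lambda[w_i(X_{u,i})\mid Y]$. By \eqref{eq:factor}, the likelihood ratio of $Y$ between $\lambda+se_i$ and $\lambda$ is $\prod_u(1+z_{u,i})$. As in \eqref{eq:ratio}, it is at least $1/2$ when $(\sum_uz_{u,i})^2+\sum_uz_{u,i}^2\le1/16$. By \eqref{eq:orth} and Markov's inequality,
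$$ \omega(\lambda,\lambda+se_i)\ge\frac12-16\sum_u\E_\lambda z_{u,i}^2. $$
We have $|w_i/s|\le\min\{1/s,1+x^2\}$. Conditioning also on $H_u$ can only increase the second moment of a conditional mean. Applying Lemma~\ref{lem:means} given $H_u$, we get
$$ \sum_i\sum_u\E_\lambda z_{u,i}^2\le C\,dNs^2\min\{T,1/s\}. $$
Since $\mu_i\le3\mu$, Lemma~\ref{lem:shift} applies whenever $\min\{NTs^2,Ns\}\le c$. Thus, for every $r$,
\begin{equation}\label{eq:lb2}
\err_r\ge c\min\Big\{\Delta,\ \frac1{\sqrt{NT}}+\frac1N\Big\}.
\end{equation}

\paragraph{Combining the bounds.}
When \eqref{eq:lb1} applies, it and \eqref{eq:lb2} prove the theorem. If $(N\Delta)^{2^{-r}}<8$, then $\beta_r<8/N$, and \eqref{eq:lb2} suffices. In the remaining case $b>d$ and $N\Delta\ge1$. Then $T=1$ and $\beta_r\le\beta_1\le1/\sqrt{NT}$, so \eqref{eq:lb2} again suffices. \qedwhite

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
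We use only $\bar b$ bits per client, so assume $b\le d$. Rescale so that $\sigma_{\max}=1$. Each client adds an independent $\cN(0,I_d)$ vector to its sample and divides by $\sqrt2$. Coordinate $i$ then has law $\cN(0,1/\lambda_i)$ with $\lambda_i=2/(1+\theta_i)\in J=[1,1+\Delta]$. The map $\lambda_i\mapsto\theta_i$ is $2$-Lipschitz, so it suffices to estimate $\lambda\in J^d$.

A \emph{state} is a set of active coordinates together with an estimate $\hat\lambda\in J^d$, both computed from the transcript so far. It has \emph{accuracy} $A$ if, for all $\lambda\in J^d$ and all $i$,
\begin{equation}\label{eq:accuracy}
\E_\lambda\big[\ind\{i\text{ active}\}\,e^{2A|\hat\lambda_i-\lambda_i|}\big]\le8.
\end{equation}
Initially all coordinates are active, and any fixed estimate has accuracy $A_0=1/\Delta\ge1$. The next lemma is proved in Appendix~\ref{app:step}.

\begin{lemma}[One round of refinement]\label{lem:step}
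Let $0<\epsilon\le1/4$, and suppose that the state has accuracy $A\ge1$. One round with $n'$ new clients produces a state of accuracy
$$ A'=\max\Big\{A,\ \frac1{200}\sqrt{\epsilon^3N'\min\{A,T\}}\Big\},\qquad N'\eqDef\frac{n'b}d. $$
Each coordinate becomes inactive in this round with probability at most $25\epsilon$.
\end{lemma}

\paragraph{Iterating over the rounds.}
We first construct an estimate such that
\begin{equation}\label{eq:constprob}
\Pr{}_\lambda\big(|\hat\lambda_i-\lambda_i|>C\rho_r\big)\le1/3\qquad\text{for all }\lambda\text{ and }i.
\end{equation}
If $N\Delta<1$, then $\rho_r=\Delta$ and a fixed estimate works. So assume $N\Delta\ge1$. In round $j$, apply Lemma~\ref{lem:step} with $n_j=\lfloor2^{-(r-j+1)}n\rfloor$ clients and $\epsilon_j=2^{-(r-j)}/200$. For a universal $c_0\le1/2$, the accuracies satisfy
$$ A_j\ge c_0\,4^{-(r-j)}\sqrt{N\min\{A_{j-1},T\}}. $$
If $n_j\ge1$, this follows from $n_j\ge2^{-(r-j+2)}n$. If $n_j=0$, then $N<2^{r-j+1}$, so the right side is at most $\sqrt{A_{j-1}}\le A_j$.

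Let $B_j\eqDef N(N\Delta)^{-2^{-j}}$. Then $B_0=A_0$, $B_j=\sqrt{NB_{j-1}}$ and $B_j\le N$. With $a=c_0^2/16$, we claim that
$$ A_j\ge a\,16^{-(r-j)}\min\{B_j,\sqrt{NT}\}. $$
This holds for $j=0$. Since $\sqrt{NT}\ge\min\{B_{j-1},T\}$, the claim for $j-1$ gives $\min\{A_{j-1},T\}\ge a\,16^{-(r-j+1)}\min\{B_{j-1},T\}$. Substituting into the recursion and using $c_0\sqrt a/4=a$ gives the claim for $j$.

Together with $A_r\ge A_0$, the claim shows that $1/A_r\le C\rho_r$. A coordinate ends inactive with probability at most $25\sum_j\epsilon_j\le1/4$. By \eqref{eq:accuracy}, it ends active with error above $3/A_r$ with probability at most $8e^{-6}<1/12$. This proves \eqref{eq:constprob}.

\paragraph{From constant probability to $L_q$ loss.}
We combine medians by intersecting confidence intervals, a form of Lepski's method used by \citet{dllo}. View $\rho_r$ as a function $\rho(n)$ of a real $n>0$. Then $\rho(n/k)\le k\rho(n)$ for $k\ge1$, and $\rho(x)=\Delta$ for $x\le1$. So for every real $x>0$, a team of $\lfloor x\rfloor$ clients achieves \eqref{eq:constprob} with radius $C\rho(x)$. An empty team returns a fixed estimate.

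For each $l\ge1$, form $2^l+1$ teams of $\lfloor2^{-l}n/(2^l+1)\rfloor$ clients. All teams are disjoint and run in parallel, so they use at most $n$ clients and $r$ rounds. Fix $i$. Let $I_l$ be the closed interval of radius $h_l\eqDef C4^l\rho(n)$ around the median of the level-$l$ estimates of $\lambda_i$. By Hoeffding's inequality, $\Pr(\lambda_i\notin I_l)\le e^{-2^l/18}$. Also, $I_l\supseteq J$ for all large $l$.

Output the smallest point of $J\cap\bigcap_{l'\ge l}I_{l'}$, for the least $l$ that makes this set nonempty. For any $l$, if $\lambda_i\in I_{l'}$ for all $l'\ge l$, then the output lies in $I_l$ and has error at most $2h_l$. Hence
$$ \E|\hat\lambda_i-\lambda_i|^q\le(2h_1)^q+\sum_{l\ge1}(2h_{l+1})^q\sum_{l'\ge l}e^{-2^{l'}/18}\le(C_q\,\rho_r)^q. $$
Summing over $i$ completes the proof. \qedwhite

\subsection{Proof of Theorem~\ref{thm:gamma}}\label{app:gamma}
\paragraph{The lower bound $N^{-r/2}$.}
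Let $0<s\le\delta/2$ and $\delta\le1$. After a translation, the triple in Proposition~\ref{prop:product} is $P=f(y)$, $P'=f(y+s)$, $Q=f(y+\delta)$. We have $P+P'\le2eQ\le6Q$, and $\phi=0$ for $y\le-s$. For $y>-s$ we have $y+\delta\ge\delta/2$. On $[y,y+s]$, the function $\sqrt{2f(x)}=x_+e^{-x/2}$ has Lipschitz constant at most $(1+(y+\delta)/2)e^{-y/2}$. Therefore
$$ \phi\le\frac{2(\sqrt{P'}-\sqrt P)^2}{Q}\le2e\,s^2\Big(\frac1{y+\delta}+\frac12\Big)^2\le\frac{Cs^2}{\delta^2}, $$
and we may take $\kappa(s,\delta)=Cs^2/\delta^2$. Let $\delta_j=\frac13(a/\sqrt{rN})^j$ for a small constant $a\le1/2$. Then $N\sum_{j<l}\kappa(\delta_l,\delta_j)\le Ca^2$, and Proposition~\ref{prop:product} gives $\err_r\ge c_rN^{-r/2}$.

\paragraph{The lower bound $N^{-1/2}(b/d)^{1/3}$.}
This step follows the Fisher information method of \citet{bho}. The score of one coordinate is $S=1-2/\xi$, and $\E[S^2\ind\{|S|>t\}]\le4/t$ for $t\ge1$. Write $S=S'+S''$, where $S'$ and $S''$ are the centered versions of $S\ind\{|S|\le t\}$ and $S\ind\{|S|>t\}$. Apply Pinsker's inequality and \eqref{eq:budget} to $S'$, and Jensen's inequality to $S''$. For every $u$ this gives
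$$ \sum_i\E\big(\E[S_{u,i}\mid Y]\big)^2\le C(t^2b+d/t). $$
Take $t=(d/b)^{1/3}$. The score of $Y$ for $\theta_i$ is $\sum_u\E[S_{u,i}\mid Y]$. By \eqref{eq:orth}, the Fisher information matrix of $Y$ satisfies $\mathsf{Tr}\,I_Y(\theta)\le CdN(d/b)^{2/3}$. Differentiating the transcript probabilities and using Cauchy--Schwarz,
$$ 1-\omega(\theta,\theta+se_i)\le\frac12\int_0^s\sqrt{[I_Y(\theta+xe_i)]_{ii}}\,dx. $$
For $0<s\le1/3$, the average of the right side over $i$ and $\theta\sim\mu_i$ is at most $Cs\sqrt N(d/b)^{1/3}$. So Lemma~\ref{lem:shift} applies with $s=cN^{-1/2}(b/d)^{1/3}$.

\paragraph{The upper bound.}
Let $\ell=\log(2nd)$ and $\eta=C_{r,q}\,\ell/\sqrt N$, with $C_{r,q}$ large. If $\eta>1$, a fixed estimate has error at most $1\le\eta^r$, which suffices. So assume $\eta\le1$; in particular $n\ge N\ge r$. Partition $[d]$ into $k=\lfloor b/\lceil\log_2(d+1)\rceil\rfloor$ ordered groups, each of size at most $2d/k$. Each round uses $n'=\lfloor n/r\rfloor$ new clients.

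Suppose that the earlier rounds gave intervals $[a_i,a_i+\delta]\ni\theta_i$ with $\delta\le1$. Put $h=\max\{\delta,(b/d)^{1/3}\}$. A client \emph{flags} $i$ if $X_{u,i}\le a_i+2h$ and an independent coin of bias $k/(6dh^3)\le1$ shows heads. For each group, it reports the first flagged coordinate, or that there is none. This takes at most $b$ bits.

Let $F$ be the distribution function of $f$. The flag probability at parameter $x$ is $\pi_i(x)=\frac{k}{6dh^3}F(a_i+2h-x)$. On $(0,2]$ we have $cy^3\le F(y)\le y^3/6$ and $f(y)\ge cy^2$. So for $x\in[a_i,a_i+h]$,
$$ \frac{ck}d\le\pi_i(x)\le\frac{2k}{9d},\qquad|\pi_i'(x)|\ge\frac{ck}{dh}. $$
A report reveals the flag of $i$ when no earlier member of its group is flagged. The server can recognize this event. It is independent of the flag of $i$ and has probability at least $1/2$.

Now $n'k/d\ge cN/(r\ell)$. By Bernstein's inequality, the following holds except with probability $(2nd)^{-q-1}/r$. At least $n'/4$ clients reveal the flag of $i$, and its frequency among them is within $C'_{r,q}(\ell/\sqrt N)\,k/d$ of $\pi_i(\theta_i)$. If $C_{r,q}$ is large compared with $C'_{r,q}$, inverting $\pi_i$ then gives an interval of length $\eta h$ that contains $\theta_i$.

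Start from $\delta=1$. Except with probability $(2nd)^{-q}\le\tilde\rho_r^{\,q}$, after $r$ rounds every coordinate is known to within $\max\{\eta^r,\eta(b/d)^{1/3}\}$. Clipping the estimate to $[0,1]^d$ bounds each error by $1$ on the failure event, which completes the proof. \qedwhite

\section{Proof of Lemmas}

\subsection{Proof of Lemma~\ref{lem:means}}\label{app:means}
Let $m_i=\E[S_i\mid Z]$. Jensen's inequality gives $\sum_i\E m_i^2\le Cd$, which settles the case $b>d$. Assume $b\le d$.

Let $k=k(Z)$ be the divergence of the posterior law of $X$ from its prior. Then $k(z)\le\log(1/\Pr(Z=z))$, so $\Pr(k>b\log2+x)\le e^{-x}$ for $x\ge0$. Hence $\E k\le Cb$ and $\E k^2\le Cb^2$. The prior is a product, so the divergences of the coordinate marginals sum to at most $k$. By \eqref{eq:sube} and \eqref{eq:mgf},
$$ \sum_i\min\{m_i^2,|m_i|\}\le Ck. $$
In particular $|m_i|\le\min\{M,1+Ck\}$, and so $\sum_i\E m_i^2\le C\min\{bM,b^2\}$. The bound $Cb^2$ is the one found by \citet{bho}.

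For $t\ge1$ we also have
$$ m_i^2\le2t\min\{m_i^2,|m_i|\}+4(|m_i|-t)_+^2. $$
By Jensen's inequality, $\E(|m_i|-t)_+^2\le\E(|S_i|-t)_+^2\le Ce^{-t/4}$. Thus $\sum_i\E m_i^2\le C(tb+de^{-t/4})$. The choice $t=4\log_2(2d/b)$ gives the remaining bound $Cb\log_2(2d/b)$. \qedwhite

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}
If $A'=A$, we keep the current state. Otherwise $\epsilon^3N'\ge200^2A$. Let $t=\lfloor\min\{A,T\}\rfloor\ge1$, so that $\epsilon^3N'\ge64t$.

\paragraph{Gaussian tails.}
Let $G(x)$ be the probability that the square of a standard normal variable exceeds $x$. The usual bounds on Mills' ratio give
\begin{equation}\label{eq:hazard}
\frac12\le-\frac{G'(x)}{G(x)}\le\frac{1+x}{2x}\qquad\text{for }x>0.
\end{equation}
The upper bound is less than $\log2$ for $x\ge3$. Since $G(2)>1/8$ and $G(3)>1/16$, it follows that $G(t+1)\ge2^{-t}/4$.

\paragraph{The messages.}
Each client monitors $\lfloor b/t\rfloor$ disjoint ordered groups of $2^t-1$ coordinates. The total $m=(2^t-1)\lfloor b/t\rfloor$ is at least $2^tb/(4t)$. It is also at most $d$: this is clear for $t=1$, and for $t\ge2$ it follows from $2^t\le2d/b$. We assign coordinates to clients cyclically, without regard to the state. Coordinate $i$ is then monitored by $M_i\ge\lfloor n'm/d\rfloor\ge2^tN'/(8t)$ distinct clients.

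A client \emph{flags} an active monitored coordinate $i$ if $X_{u,i}^2>\tau_i\eqDef(t+1)/\hat\lambda_i$ and an independent coin of bias $\epsilon2^{-t}/G(t+1)\le1$ shows heads. For each group, it uses $t$ bits to report the first flagged coordinate, or that there is none.

Given the past, the flag probability at parameter $x$ is
$$ \pi_i(x)\eqDef\epsilon2^{-t}\,G(x\tau_i)/G(t+1),\qquad\text{so that }\pi_i(\hat\lambda_i)=\epsilon2^{-t}. $$
Since $\max\{1,t/2\}\le\tau_i\le2t$, \eqref{eq:hazard} gives
\begin{equation}\label{eq:lip}
\frac t4|x-x'|\le|\log\pi_i(x)-\log\pi_i(x')|\le2t|x-x'|\qquad\text{for }x,x'\in J.
\end{equation}
Write $\pi_i=\pi_i(\lambda_i)$. As $t\le A$, \eqref{eq:accuracy} and \eqref{eq:lip} imply, for both signs,
\begin{equation}\label{eq:load}
\E\Big[\ind\{i\text{ active}\}\big(2^t\pi_i/\epsilon\big)^{\pm1}\Big]\le8.
\end{equation}

\paragraph{The update.}
We use inverse sampling \citep{hal}. Put
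$$ k=\Big\lfloor\frac\epsilon8\sqrt{N'/t}\Big\rfloor\ge1,\qquad\nu=2k^2. $$
A client that monitors $i$ \emph{reveals} $i$ if no earlier member of the group is flagged. Its report shows whether this happened and, if so, whether $i$ was flagged.

For an active $i$, list the revealed flag indicators in the order of the clients. If fewer than $\nu$ of them equal $1$, make $i$ inactive and keep its estimate. Otherwise let $V$ be the position of the $\nu$th $1$ in the list. The new estimate $\hat\lambda_i'$ is the point $x\in J$ at which $\log\pi_i(x)$ is closest to $\log(\nu/V)$.

\paragraph{The probability of becoming inactive.}
Let $\gamma_i$ be the conditional probability, given the past, that a client fails to reveal $i$, averaged over the $M_i$ clients that monitor $i$. A union bound within each group and \eqref{eq:load} give $\E\gamma_i\le8\epsilon$. By Markov's inequality and \eqref{eq:load},
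$$ \Pr(\gamma_i>1/2)\le16\epsilon,\qquad\Pr(i\text{ active},\ \pi_i<\epsilon^22^{-t})\le8\epsilon. $$
Condition on a past in which $i$ is active and neither event occurs. The number of revealed $1$'s is then a sum of independent Bernoulli variables with mean
$$ M_i\pi_i(1-\gamma_i)\ge\frac{\epsilon^2N'}{16t}\ge2\nu. $$
By Chebyshev's inequality, it is less than $\nu$ with probability at most $64t/(\epsilon^2N')\le\epsilon$. The three probabilities sum to at most $25\epsilon$.

\paragraph{The new accuracy.}
Condition on any past in which $i$ is active, and on the flags of all other coordinates. This fixes the set of clients that reveal $i$. Their flags of $i$ are i.i.d.\ Bernoulli$(\pi_i)$. Extend these flags to an infinite i.i.d.\ sequence, so that $V$ is always defined and is negative binomial. Since $k<\nu$,
\begin{align*}
\E[V(V+1)\cdots(V+k-1)]&=\nu(\nu+1)\cdots(\nu+k-1)\,\pi_i^{-k},\\
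\E\Big[\frac1{(V-1)\cdots(V-k)}\Big]&=\frac{\pi_i^k}{(\nu-1)\cdots(\nu-k)}.
\end{align*}
So $R\eqDef\pi_iV/\nu$ satisfies
$$ \E R^k\le\prod_{l=0}^{k-1}\Big(1+\frac l\nu\Big)\le e^{1/4},\qquad\E R^{-k}\le\prod_{l=1}^k\Big(1-\frac l\nu\Big)^{-1}\le e, $$
and therefore $\E e^{k|\log R|}\le8$, whatever the previous error was.

If $i$ stays active, then $\log\pi_i(\hat\lambda_i')$ is the projection of $\log(\nu/V)$ onto an interval that contains $\log\pi_i$. By \eqref{eq:lip}, $|\hat\lambda_i'-\lambda_i|\le(4/t)|\log R|$. Hence the new state satisfies \eqref{eq:accuracy} with accuracy
$$ \frac{kt}8\ge\frac\epsilon{128}\sqrt{N't}\ge\frac1{200}\sqrt{\epsilon^3N'\min\{A,T\}}=A'. $$
\qedwhite

\end{document}
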